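# Minimax Behavior Cloning from Non-Stationary Learning Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the policy of a learning agent can be estimated from its trajectories. Suppose that the policy moves by at most $\epsilon$ per update and that $T$ state-action pairs are recorded between updates. At its best bundle size, the bundle behavior cloning bound of Sivakumar et al. gives squared error of order $(\epsilon HL/T)^{1/2}$, where $H$ is the horizon and $L$ is the log-size of the policy class. For gradient learners with bounded gradients and Lipschitz log-probabilities, we improve this to $(\epsilon L/T)^{2/3}$, with the horizon confined to a lower-order term. The result needs no independence between policies, and it holds on complete rollouts without mixing or coverage assumptions. Our estimator lets the bundle size vary with the state. On rollouts, every single bundle size is worse by a factor $H^{2/3}$ as $\epsilon\to0$. We also determine the minimax error, up to universal constants, for three notions of drift and two sampling models.

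## I. Introduction

An agent that is still learning reveals its goals through the way its behavior changes. Several inverse reinforcement learning (IRL) methods exploit this by estimating the successive policies of the agent and fitting a reward that explains the updates [1]–[3]. The first step is difficult because each policy is used only briefly. Data from neighboring policies can help, but those policies choose different actions and therefore also visit different states.

Sivakumar et al. [1] proposed bundle behavior cloning, which fits one policy $\hat\pi^{1:B}$ from a finite class $\Pi$ to the data of $B$ consecutive policies. Suppose that these policies are independent and that consecutive ones are within $\epsilon$ in total variation. Their Theorem 1 states that, with probability at least $(1-\delta)^2$,

$$
\mathbb E_{s\sim d^{\pi^1}}\|\hat\pi^{1:B}(\cdot|s)-\pi^1(\cdot|s)\|_{\rm tv}^2\le \frac{4\gamma(B-1)\epsilon}{1-\gamma}+\frac{4\ln(|\Pi|/\delta)}{BT}+2\epsilon^2(B-1)^2. \tag{1}
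$$

The first term pays for the change in visited states and limits the optimized bound to order $\sqrt\epsilon$. As noted in [1], independence need not hold for an agent that learns from its own data. Petriconi et al. [4] likewise leave open the accuracy of sliding-window estimates for an adaptive bandit learner.

Related rates are known in supervised learning under drift. A square-root rate arises in tracking concepts [5]. The exponent $2/3$ for squared error arises in estimating discrete distributions [6] and in the regression bounds of Brock and Nagler [7], [8], which are the closest to ours. Their bounds assume mixing and comparability of the $L_2$ norms at different times, and neither need hold in a Markov decision process. For a stationary expert, Foster et al. [9] obtain guarantees that scale with the number of trajectories. Guarantees that scale with the number of steps have been obtained under further structural conditions [10].

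We replace (1) by a bound that holds for adaptive agents and for dependent samples. For gradient learners, the term linear in $B\epsilon$ becomes exponentially small. The table gives the resulting minimax errors as $\epsilon\to0$, for $H\ge2$ and at least $1/\epsilon$ observed policies. Corollary 1 and Theorem 2 give the non-asymptotic form.

| Drift per update | Independent visitation samples | Complete rollouts |
|---|---|---|
| Total variation | $(\epsilon HL/T)^{1/2}$ | $H(\epsilon L/T)^{1/2}$ |
| Hellinger | $H^{1/3}(\epsilon L/T)^{2/3}$ | $H(\epsilon L/T)^{2/3}$ |
| Log-ratio (gradient learners) | $(\epsilon L/T)^{2/3}$ | $(\epsilon L/T)^{2/3}$ |

Inequality (1) corresponds to the upper bound in the top left entry. Our lower bound for that entry shows that a faster rate must use more about the learner than its total variation drift.

Section II sets up the problem and Section III describes the estimator. The upper bounds are proved in Section IV, and Section V constructs environments that match them.

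## II. Problem Definition

Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$ and a fixed initial distribution. The observer does not know its transitions. In round $i=1,\dots,E$, the agent follows a policy $\pi^i$, which may depend arbitrarily on earlier rounds and on private randomness. Conditionally on this past, we observe $n$ independent trajectories of $\pi^i$ with $m$ state-action pairs each. We write $T=nm$ and treat two sampling models.

- **(V) Visitation samples.** Here $m=1$, $H=1/(1-\gamma)$ with $\gamma\in(0,1)$, and $d^\pi(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr^\pi(s_k=s)$. A trajectory is a single pair $s\sim d^\pi$, $a\sim\pi(\cdot|s)$.
- **(R) Rollouts.** A trajectory consists of the first $m=H$ steps of the MDP, and $d^\pi(s)=\frac1H\sum_{k<H}\Pr^\pi(s_k=s)$.

Model (V) is implicit in the proof of (1), while the experiments in [1] collect data as in (R) with $n=1$.

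**Problem 1.** Given a round $t\in\{1,\dots,E\}$, find a policy $\hat\pi$ with small error

$$
\operatorname{err}(\hat\pi)=\mathbb E_{s\sim d^{\pi^t}}\|\hat\pi(\cdot|s)-\pi^t(\cdot|s)\|_{\rm tv}^2 .
$$

The case $t=1$ is that of (1), and $t=E$ asks for the agent's current policy. Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ denote the Hellinger distance.

**Assumption 1.** For some $\epsilon\in(0,1]$, one of the following holds almost surely for all $i,s,a$:

- **(TV)** $\|\pi^{i+1}(\cdot|s)-\pi^i(\cdot|s)\|_{\rm tv}\le\epsilon$;
- **(He)** $h(\pi^{i+1}(\cdot|s),\pi^i(\cdot|s))\le\epsilon$;
- **(LR)** $e^{-\epsilon}\pi^i(a|s)\le\pi^{i+1}(a|s)\le e^{\epsilon}\pi^i(a|s)$.

Condition (TV) is Assumption 4 of [1]. Since $e^{\epsilon/2}-1\le\epsilon$ and $\|p-q\|_{\rm tv}\le h(p,q)$, (LR) implies (He), and (He) implies (TV).

The agent in [1] takes stochastic gradient steps $\theta_{i+1}=\theta_i+\alpha g_i$ with a small learning rate. If $\|g_i\|\le G_1$ and $\ln\pi_\theta(a|s)$ is $G_2$-Lipschitz in $\theta$, then (LR) holds with $\epsilon=\alpha G_1G_2$. This covers episodic REINFORCE with bounded rewards and softmax policies whose logits are Lipschitz in $\theta$.

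**Assumption 2.** A finite class $\Pi$ and a number $\eta\ge0$ are given. Almost surely, some $f^*\in\Pi$ satisfies $\max_s\|f^*(\cdot|s)-\pi^t(\cdot|s)\|_{\rm tv}\le\eta$.

For example, $\Pi$ may be an $\eta$-net of a family of neural networks. The policy $f^*$ may depend on the data. The other iterates and their averages need not belong to $\Pi$.

## III. Method

Suppose that two candidate policies differ by $\Delta$ at a state. An action observed there helps to decide between them as long as the agent has drifted by less than $\Delta/2$. The useful bundle therefore has length of order $\Delta/\epsilon$, which depends on the state and on the pair being compared.

For $f,g\in\Pi$, let $\Delta_{fg}(s)=\|f(\cdot|s)-g(\cdot|s)\|_{\rm tv}$ and $\phi_{fg}(s,a)=\frac12\operatorname{sgn}(g(a|s)-f(a|s))$. Center this function by setting

$$
\psi_{fg}(s,a)=\phi_{fg}(s,a)-\sum_{a'}\frac{f(a'|s)+g(a'|s)}2\,\phi_{fg}(s,a').
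$$

The values of $\psi_{fg}(s,\cdot)$ lie in an interval of length one, and their mean under $f(\cdot|s)$ is $-\Delta_{fg}(s)/2$. For a trial drift level $\epsilon'$, define

$$
w_i(s)=\big(\Delta_{fg}(s)-2\eta-2|i-t|\epsilon'\big)_+,\qquad
S_{\epsilon'}(f,g)=\sum_{i=1}^E\ \sum_{(s,a)\text{ in round }i}w_i(s)\,\psi_{fg}(s,a). \tag{2}
$$

A large value of $S_{\epsilon'}(f,g)$ is evidence against $f$. Note that $S_{\epsilon'}(f,g)=-S_{\epsilon'}(g,f)$.

**Algorithm 1: Behavior Cloning with State-Dependent Bundles**

*Input:* the data, $t$, $\Pi$, $\eta$, a finite set $\mathcal G\subset(0,1]$ of drift levels, and $\delta\in(0,1/3]$.

1. Set $L=\ln(|\mathcal G||\Pi|^2/\delta)$ and $\mathcal C=\Pi$.
2. For each $\epsilon'\in\mathcal G$ in decreasing order, form $\mathcal C'=\{f\in\mathcal C:\max_{g\in\Pi}S_{\epsilon'}(f,g)\le L\}$. If $\mathcal C'$ is empty, leave the loop. Otherwise replace $\mathcal C$ by $\mathcal C'$.
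3. Return any $\hat\pi\in\mathcal C$.

The function $\psi_{fg}$ is a Scheffé-type test, and estimation by such pairwise tests is classical [11], [12]. Step 2 follows Lepski's principle [13]; a related consistency rule selects windows for drifting concepts in [14]. The ingredient we add is the weighting in (2).

## IV. Complexity Analysis

We first control the error on the trajectories of each round, and then transfer this control to the trajectories of $\pi^t$. We write $\mathbb E_\pi$ for expectation over a fresh trajectory $\tau$ of $\pi$, with all policies held fixed. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We use Hoeffding's lemma: if $X$ lies in an interval of length $w$, then $\mathbb Ee^{\lambda X}\le\exp(\lambda\mathbb EX+\lambda^2w^2/8)$ for all real $\lambda$.

For given $(f,g,\epsilon')$, put

$$
Q_i(\tau)=\sum_{(s,a)\text{ in }\tau}w_i(s)^2,\qquad Z_i(\tau)=1-e^{-Q_i(\tau)/2}.
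$$

**Lemma 1.** *Let Assumptions 1 and 2 hold with $\epsilon\in\mathcal G$. With probability at least $1-\delta$, the functions $Z_i$ associated with $(f^*,\hat\pi,\epsilon)$ satisfy*

$$
\sum_{i=1}^E\mathbb E_{\pi^i}Z_i\le\frac{4L}n .
$$

*Proof.* Fix a deterministic triple $(f,g,\epsilon')$. Call round $i$ *compatible* if

$$
\max_s\|\pi^i(\cdot|s)-f(\cdot|s)\|_{\rm tv}\le\eta+|i-t|\epsilon' .
$$

Compatibility is determined before the data of round $i$ are drawn.

In a compatible round, condition on everything up to a recorded state $s$. The next summand of (2) lies in an interval of length $w_i(s)$, and its mean is at most

$$
w_i(s)\big(-\Delta_{fg}(s)/2+\eta+|i-t|\epsilon'\big)=-w_i(s)^2/2 .
$$

Let $X(\tau)$ be the contribution of one trajectory to (2). Applying Hoeffding's lemma with $\lambda=2$ at each step gives $\mathbb E_{\pi^i}e^{2X+Q_i/2}\le1$. By the Cauchy–Schwarz inequality,

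$$
\mathbb E_{\pi^i}e^{X}\le\big(\mathbb E_{\pi^i}e^{-Q_i/2}\big)^{1/2}\le\exp\big(-\tfrac12\mathbb E_{\pi^i}Z_i\big).
$$

Hence the running product of $\exp\big(\sum_{\tau\text{ in round }i}X(\tau)+\frac n2\mathbb E_{\pi^i}Z_i\big)$ over compatible rounds is a supermartingale starting at one. By Markov's inequality and a union bound, with probability at least $1-\delta$ its final value is at most $e^L$ for all $|\mathcal G||\Pi|^2$ triples.

On this event we may substitute the data-dependent policy $f=f^*$. For $\epsilon'\ge\epsilon$ every round is then compatible, so

$$
S_{\epsilon'}(f^*,g)+\frac n2\sum_i\mathbb E_{\pi^i}Z_i\le L\qquad\text{for all }g\in\Pi. \tag{3}
$$

Thus $f^*$ survives every level $\epsilon'\ge\epsilon$. The algorithm therefore completes level $\epsilon$, and its output satisfies $S_\epsilon(\hat\pi,f^*)\le L$. By antisymmetry, $S_\epsilon(f^*,\hat\pi)\ge-L$. Taking $g=\hat\pi$ and $\epsilon'=\epsilon$ in (3) proves the claim. ∎

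The cost of changing the state distribution is described by the nondecreasing function

$$
\zeta(\rho)=\begin{cases}
(H-1)\rho&\text{under (TV)},\\
2(H-1)\rho^2&\text{under (He)},\\
3\exp\big(-1/(2\rho\sqrt H)\big)&\text{under (LR) in model (V)},\\
2\exp\big(-1/(4\rho^2H)\big)\,\mathbf 1\{\rho H>1\}&\text{under (LR) in model (R)},
\end{cases}
$$

with $\zeta(0)=0$. The first case is the standard estimate that [1] takes from [15]. The second uses a standard Hellinger change of measure; see [9] for such arguments in imitation learning.

**Lemma 2.** *Suppose that $\pi$ and $\pi'$ are related as in (TV), (He) or (LR), with $\rho\in[0,1]$ in place of $\epsilon$. For every function $Y$ of the states of a trajectory with values in $[0,1]$,*

$$
\mathbb E_\pi Y\le e\,\mathbb E_{\pi'}Y+\zeta(\rho).
$$

*Proof.* Assume $\rho>0$. The recorded states are a function of a path $(s_0,a_0,\dots,s_N)$ of the MDP. In (R), $N=H-1$. In (V), $N$ is drawn independently with $\Pr(N=k)=(1-\gamma)\gamma^k$. In both cases $\mathbb EN=H-1$. Let $P$ and $P'$ be the laws of the path under $\pi$ and $\pi'$.

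Under (TV), coupling the actions step by step gives $\|P-P'\|_{\rm tv}\le(H-1)\rho$.

Under (He), summing over the steps from last to first gives

$$
\sum\sqrt{PP'}\ge\mathbb E(1-\rho^2/2)^N\ge1-(H-1)\rho^2/2 .
$$

So $h^2(P,P')\le(H-1)\rho^2$, and the claim follows from $P\le2P'+2(\sqrt P-\sqrt{P'})^2$.

Under (LR), let $\Lambda=\ln(P/P')=\sum_{k<N}\xi_k$, where $\xi_k=\ln(\pi(a_k|s_k)/\pi'(a_k|s_k))$. Then

$$
\mathbb E_\pi Y\le e\,\mathbb E_{\pi'}Y+P(\Lambda>1).
$$

Under $P$, given the path up to $s_k$, we have $|\xi_k|\le\rho$ and $\mathbb Ee^{-\xi_k}=1$. Hoeffding's lemma first gives $\mathbb E\xi_k\le\rho^2/2$, and then $\mathbb Ee^{\lambda\xi_k}\le e^{\lambda^2\rho^2}$ for $\lambda\ge1$. Therefore

$$
P(\Lambda>1)\le e^{-\lambda}\,\mathbb Ee^{N\lambda^2\rho^2}\qquad(\lambda\ge1).
$$

In (R), the probability is zero if $\rho H\le1$; otherwise take $\lambda=1/(2\rho^2H)$. In (V), take $\lambda=1/(2\rho\sqrt H)$ and use

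$$
\mathbb Ee^{N/(4H)}=\big(1-(H-1)(e^{1/(4H)}-1)\big)^{-1}\le2 .
$$

If the chosen $\lambda$ is less than one, then $\zeta(\rho)>1$ and the claim is trivial. ∎

We can now state the main bound. It contains two bundle sizes, neither of which is an input to the algorithm.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\epsilon\in\mathcal G$. In either sampling model, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$
\operatorname{err}(\hat\pi)\le4\zeta\big((B-1)\epsilon\big)+\frac{44L}{Bn}+\frac{174L}{bT}+32\epsilon^2(b-1)^2+18\eta^2 \tag{4}
$$

*simultaneously for all integers $1\le b\le B\le E$ with $4(B-1)\epsilon\le1$.*

*Proof.* Work on the event of Lemma 1. Define $D(s)=(\Delta_{f^*\hat\pi}(s)-2\eta)_+$ and

$$
U(\tau)=\Big(\frac1m\sum_{(s,a)\text{ in }\tau}D(s)^2\Big)^{1/2}\in[0,1].
$$

Since $\|\hat\pi(\cdot|s)-\pi^t(\cdot|s)\|_{\rm tv}\le D(s)+3\eta$,

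$$
\operatorname{err}(\hat\pi)\le2\,\mathbb E_{\pi^t}U^2+18\eta^2. \tag{5}
$$

List the rounds as $i_0,i_1,\dots$ in order of distance from $t$, so that $|i_j-t|\le j$. Then $D\le w_{i_j}+2j\epsilon$, and the triangle inequality gives $U\le(Q_{i_j}/m)^{1/2}+2j\epsilon$. Whenever $4j\epsilon\le U$, it follows that $Q_{i_j}\ge mU^2/4$. Using $1-e^{-y}\ge y/(1+y)$, we obtain

$$
U^2\le\Big(\frac8m+U^2\Big)Z_{i_j}\qquad\text{whenever }4j\epsilon\le U. \tag{6}
$$

We now divide the error of a trajectory equally among the rounds for which (6) applies. Let

$$
J(\tau)=\#\{0\le j<B:4j\epsilon\le U(\tau)\},\qquad
Y_j=\frac{U^2}J\,\mathbf 1\{j<J,\ U\ge4(b-1)\epsilon\}.
$$

By construction,

$$
U^2\le16\epsilon^2(b-1)^2+\sum_{j<B}Y_j. \tag{7}
$$

Because $4(B-1)\epsilon\le1$, we have $J\ge\max\{1,U(B-1)\}\ge UB/2$. Hence $Y_j\le U^2/J\le2/B$. Moreover, $Y_j>0$ implies $J\ge b$ and $4j\epsilon\le U$, so (6) gives

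$$
Y_j\le\Big(\frac8{mb}+\frac2B\Big)Z_{i_j}.
$$

For $j<B$, the policies $\pi^t$ and $\pi^{i_j}$ satisfy the hypothesis of Lemma 2 with $\rho=(B-1)\epsilon$. Apply that lemma to $BY_j/2$, sum over $j$, and use Lemma 1:

$$
\sum_{j<B}\mathbb E_{\pi^t}Y_j\le e\sum_{j<B}\mathbb E_{\pi^{i_j}}Y_j+2\zeta(\rho)\le e\Big(\frac8{mb}+\frac2B\Big)\frac{4L}n+2\zeta(\rho).
$$

Together with (5) and (7), this proves (4), since $64e<174$ and $16e<44$. ∎

To compare with (1), take model (V), $\eta=0$, $\mathcal G=\{\epsilon\}$ and $b=B$. Under (TV), a single estimator then satisfies (1) up to constants for every $B$, without independence of the policies. The restriction on $B$ loses nothing, because otherwise the right side of (1) exceeds $1/8$. Under (He) the first term of (1) becomes quadratic in $(B-1)\epsilon$, and under (LR) it becomes exponentially small.

To optimize (4), set

$$
u=\frac Ln,\qquad x=\epsilon u\sqrt H,\qquad \ell=\ln\Big(e+\frac1x\Big),\qquad \nu=\min\Big\{\frac LT,\Big(\frac{\epsilon L}T\Big)^{2/3}\Big\},
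$$

$$
\sigma=\begin{cases}
\sqrt{\epsilon Hu}&\text{under (TV)},\\
x^{2/3}&\text{under (He)},\\
x\ell&\text{under (LR) in model (V)},\\
x\sqrt{\min\{\ell,H\}}&\text{under (LR) in model (R)},
\end{cases}
$$

and define

$$
r(L)=\min\Big\{1,\ \frac uE+\nu+\min\{u,\sigma\}\Big\}. \tag{8}
$$

**Corollary 1.** *On the event of Theorem 1, $\operatorname{err}(\hat\pi)\lesssim r(L)+\eta^2$.*

*Proof.* The error never exceeds one, and if $\sigma\ge u$ we can take $b=B=1$. So assume $\sigma<\min\{1,u\}$ and take $B=\min\{E,\lceil u/(4\sigma)\rceil\}$. Then $u/B\le u/E+4\sigma$ and $(B-1)\epsilon\le\rho_0:=\epsilon u/(4\sigma)$. The four cases are as follows.

| Case | $\rho_0$ | Upper bound on $\zeta(\rho_0)$ |
|---|---|---|
| (TV) | $\sigma/(4H)$ | $\sigma/4$ |
| (He) | $\sqrt{\sigma/H}/4$ | $\sigma/8$ |
| (LR), (V) | $1/(4\ell\sqrt H)$ | $3e^{-2\ell}$ |
| (LR), (R) | $1/\big(4\sqrt{H\min\{\ell,H\}}\big)$ | $2e^{-4\ell}\,\mathbf 1\{\ell<H\}$ |

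In each case $\rho_0\le1/4$ and $\zeta(\rho_0)\le3\sigma$, where the last two use $e^{-\ell}\le x\le\sigma$.

Finally, let $b_0=(L/(T\epsilon^2))^{1/3}$ and $b=\min\{B,\lceil b_0\rceil\}$. If $b_0\le1$, then $b=1$ and $\nu=L/T$. Otherwise $\nu=\epsilon^2b_0^2=L/(b_0T)$. In both cases $\epsilon^2(b-1)^2\le\nu$ and $L/(bT)\le\nu+u/B$. Substituting into (4) completes the proof. ∎

If $\epsilon$ is unknown, take $\mathcal G=\{2^{-k}:0\le k\le\lceil\log_2(nHE^2)\rceil\}$. Rounding $\epsilon$ up by a factor of at most two at most doubles (8). If $\epsilon$ lies below the grid, then (TV) holds at the smallest grid point, where (8) is already of order $\min\{1,u/E\}$ because $u\ge1/n$. Corollary 1 therefore remains valid, with $L$ increased only by the doubly logarithmic term $\ln|\mathcal G|$.

Algorithm 1 compares all pairs of policies and is not efficient for large classes. In model (V), the improvement also holds for ordinary bundle cloning by maximum likelihood. The proof adapts the usual exponential-moment argument, as in [16], to drifting data.

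**Proposition 1.** *In model (V), assume (LR) and $\pi^t\in\Pi$ almost surely. Let $\tilde\pi$ maximize the likelihood over $\Pi$ on a fixed bundle of $B$ consecutive rounds containing $t$. If $\rho=(B-1)\epsilon\le1$, then with probability at least $1-\delta$,*

$$
\operatorname{err}(\tilde\pi)\le3\exp\Big(-\frac{\sqrt{1-\gamma}}{2\rho}\Big)+\frac{11\ln(|\Pi|^2/\delta)}{BT}+33\rho^2 ,
$$

*where the first term is zero when $B=1$.*

*Proof.* Fix $f,g\in\Pi$, and now call round $i$ compatible if $e^{-\rho}f\le\pi^i\le e^\rho f$. Fix a state in such a round and write $h=h(f,g)$ at that state. On the support of $f$ we have $|\pi^i/f-1|\le e^\rho-1\le\sqrt3\rho$. Summing over this support,

$$
\sum_a\pi^i\sqrt{g/f}=1-\frac{h^2}2+\sum_a\Big(\frac{\pi^i}f-1\Big)\sqrt f\,(\sqrt g-\sqrt f)\le1-\frac{h^2}2+\sqrt3\rho h\le1-\frac{h^2}4+3\rho^2 .
$$

Hence the product of $\sqrt{g(a|s)/f(a|s)}\,\exp(\frac14\mathbb E_{\pi^i}h^2-3\rho^2)$ over the samples of the compatible rounds of the bundle has expectation at most one. With probability at least $1-\delta$, it is at most $|\Pi|^2/\delta$ for all pairs.

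For $(f,g)=(\pi^t,\tilde\pi)$, every round of the bundle is compatible and the likelihood ratio is at least one. Thus

$$
\frac1B\sum_i\mathbb E_{\pi^i}h^2\le\frac{4\ln(|\Pi|^2/\delta)}{BT}+12\rho^2 .
$$

Apply Lemma 2 to $Y=\Delta_{fg}^2\le h^2$ and average over the bundle. ∎

With the bundle size $b$ chosen in the proof of Corollary 1, this estimator also attains (8).

## V. Hard Environments

We now show that every term in (8) is necessary, including the logarithmic factors.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Fix either sampling model and any of the three drift conditions. Let $H\ge2$, $\epsilon\in(0,1]$, $n,E,K\ge1$ and $1\le t\le E$. There are an MDP with two actions and a class $\Pi$ of size $2^K$ such that every estimator has*

$$
\Pr\big(\operatorname{err}(\hat\pi)\ge c\,r(K)\big)\ge1/7
$$

*for some deterministic policy sequence that satisfies the drift condition and has $\pi^t\in\Pi$. The estimator may know the MDP and $\epsilon$, and may output policies outside $\Pi$.*

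For $\mathcal G=\{\epsilon\}$ and $\delta=1/10$, Algorithm 1 has $L\lesssim K$ and hence $r(L)\lesssim r(K)$. So (8) is the minimax error at constant confidence, up to universal constants. The proof occupies Sections V-A to V-C, where $u,x,\ell,\nu,\sigma$ are evaluated at $L=K$.

### A. A Common Reduction

All environments have actions $\pm1$ and absorbing states $z_1,\dots,z_K$. The policy sequences are indexed by $v\in\{\pm1\}^K$. The coordinate $v_j$ affects only the actions at $z_j$, and

$$
\pi_v^t(+1|z_j)=\tfrac12+v_j\beta .
$$

Let $\Pi=\{\pi_v^t\}$. Each $z_j$ will have mass $\mu/K$ under $d^{\pi_v^t}$, where $\mu$ does not depend on $v$. We use Assouad's method [17] in the following form.

**Lemma 3.** *Suppose that changing one coordinate of $v$ changes the law of the data by at most $1/2$ in total variation. Then every estimator has $\operatorname{err}(\hat\pi)\ge\mu\beta^2/8$ with probability at least $1/7$ for some $v$.*

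*Proof.* Draw $v$ uniformly, and guess $v_j=+1$ exactly when $\hat\pi(+1|z_j)\ge1/2$. Each guess is wrong with probability at least $1/4$. The fraction of wrong guesses lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Each wrong guess contributes at least $\mu\beta^2/K$ to the error. ∎

### B. Drift in the Actions

Start uniformly on $z_1,\dots,z_K$, so that $\mu=1$. Set $\beta^2=\min\{1,\nu\}/100$ and

$$
\pi_v^i(+1|z_j)=\tfrac12+v_j\big(\beta-|i-t|\epsilon/4\big)_+ .
$$

All action probabilities are at least $1/4$ and change by at most $\epsilon/4$ per round. Hence (LR) holds, and so do the other two conditions.

Changing $v_j$ affects at most $1+8\beta/\epsilon$ rounds, each with $T/K$ expected visits to $z_j$. Each visit contributes Kullback–Leibler divergence at most $4\beta^2/(1/4-\beta^2)\le22\beta^2$. By the chain rule, the total divergence is at most

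$$
\frac{22T\beta^2}K+\frac{176T\beta^3}{K\epsilon}\le0.22+0.176<\frac12 .
$$

Pinsker's inequality and Lemma 3 give the lower bound $\min\{1,\nu\}/800$.

### C. Drift in the Visited States

Now let $\beta=1/4$ and keep the policy at each $z_j$ constant over the rounds. The agent first spends $M$ steps in a *gate*, where its policy does not depend on $v$. The gate states record the time and the sum of the actions so far. If the final sum meets a passing condition, the agent enters a uniformly random $z_j$ at time $M$. Otherwise it enters an absorbing sink. In model (R) we require $M\le H/2$.

Let $p_i$ be the probability that a trajectory of round $i$ contains some $z_j$. This equals the passing probability in (R), and $\gamma^M$ times that probability in (V). In both models $\mu\ge p_t/2$.

Changing $v_j$ does not change the probability of any data set in which $z_j$ is absent. The total variation in Lemma 3 is therefore at most $n\sum_ip_i/K=\sum_ip_i/u$. By diverting a fixed fraction of the passing paths to the sink, we can multiply all $p_i$ by $\min\{1,u/(2\sum_ip_i)\}$. Lemma 3 then shows that every gate yields the lower bound

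$$
\frac1{256}\min\Big\{p_t,\frac u{2W}\Big\},\qquad W=\frac1{p_t}\sum_{i=1}^Ep_i, \tag{9}
$$

where the $p_i$ are computed before the diversion.

*The empty gate.* For $M=0$ and $p_i=1$, the bound (9) is of order $\min\{1,u/E\}$. Here the agent is stationary and all states are absorbing. In particular, (1) cannot hold in general if $T$ is read as the length of a single rollout.

*A gate for (TV) and (He).* Let $M=\lfloor H/2\rfloor\ge H/4$ and $q=\min\{1,\sigma\}/M$. The agent passes if it plays $+1$ at least once. In round $i$ it plays $+1$ at each step with probability

$$
q_i=(q-|i-t|\epsilon)_+\quad\text{for (TV)},\qquad
q_i=\sin^2\big((\arcsin\sqrt q-|i-t|\epsilon)_+\big)\quad\text{for (He)}.
$$

The second sequence satisfies (He) because $\theta\mapsto(\sin\theta,\cos\theta)$ is 1-Lipschitz. In model (V), $\gamma^M\ge1-M/H\ge1/2$. Thus, in both models,

$$
p_t\ge\tfrac12(1-e^{-Mq})\ge\min\{1,\sigma\}/4 .
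$$

For (TV), $q/\epsilon\le4\sigma/(H\epsilon)=4u/\sigma$. For (He), $\arcsin(\sqrt q)/\epsilon\le4\sqrt{\sigma/H}/\epsilon=4u/\sigma$. So $p_i=0$ when $|i-t|\ge4u/\sigma$, and $p_i\le p_t$ always. Hence $W\le1+8u/\sigma$, and (9) is $\gtrsim\min\{1,u,\sigma\}$.

*A gate for (LR).* Let $M=kM_0$, where

$$
\begin{aligned}
k&=\lceil\ell/8\rceil,& M_0&=\lfloor H/2\rfloor&&\text{in (V)},\\
k&=\lceil\min\{\ell,H\}/8\rceil,& M_0&=\lfloor H/(2k)\rfloor&&\text{in (R)}.
\end{aligned}
$$

In (R), $H\ge2$ gives $k\le H/2$, so $M_0\ge H/(4k)$ and $M\le H/2$. In both models,

$$
u\epsilon k\sqrt{M_0}\ge\sigma/16,\qquad k\le1+\ell/8. \tag{10}
$$

In round $i$, the agent plays $a\in\{\pm1\}$ with probability $e^{-\theta_ia}/(2\cosh\theta_i)$, where $\theta_i=|i-t|\epsilon/2$. The log-probabilities are 2-Lipschitz in $\theta_i$, so (LR) holds. The agent passes if the sum of its $M$ actions is at least $y=k\sqrt{M_0}/2$.

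In round $t$ the actions are uniform. A sum of $M_0$ uniform signs has variance $M_0$ and fourth moment at most $3M_0^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt{M_0}/2$ with probability at least $3/32$. Apply this to $k$ independent blocks, and use $\gamma^{M_0}\ge1/2$ in (V). We obtain

$$
p_t\ge(3/64)^k\ge e^{-4k}\ge e^{-4}e^{-\ell/2}\gtrsim\min\{1,\sigma\}.
$$

For the last step, $\ell$ is bounded if $x\ge1$. If $x<1$, then $x\le4e^{-\ell}$, so $\sigma\le x\ell\le4e^{-\ell/2}$.

On every passing path, the likelihood ratio of round $i$ to round $t$ is at most $e^{-\theta_iy}$. By (10),

$$
W\le1+2\sum_{j\ge1}e^{-j\epsilon y/2}\le1+\frac8{\epsilon k\sqrt{M_0}}\le1+\frac{128u}\sigma .
$$

Again, (9) is $\gtrsim\min\{1,u,\sigma\}$.

We have obtained lower bounds of orders $\min\{1,\nu\}$, $\min\{1,u/E\}$ and $\min\{1,u,\sigma\}$. The largest of these three quantities is at least $r(K)/3$. Choosing the corresponding environment proves Theorem 2. ∎

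### D. The Cost of a Single Bundle Size

Finally, we show that tuning the bundle size cannot replace the weighting in (2). Let $t=1$. A *$B$-bundle estimator* is one that uses only rounds $1,\dots,B$ and is invariant under permutations of these rounds. This includes every method that fits the pooled action frequencies of the bundle, as in [1].

**Proposition 2.** *Under (LR), in the setting of Theorem 2, for every $B\le E$ and every $B$-bundle estimator there is an instance with $|\Pi|\le2^K$ on which, with probability at least $1/7$,*

$$
\operatorname{err}(\hat\pi)\gtrsim\min\Big\{1,\frac uB+\epsilon^2(B-1)^2\Big\}\gtrsim\min\{1,u,(\epsilon u)^{2/3}\},\qquad u=\frac Kn .
$$

*Proof.* The empty gate with $B$ rounds gives a lower bound of order $\min\{1,u/B\}$, which settles the case $B=1$.

For $B\ge2$, take one state and let $\beta=\min\{(B-1)\epsilon/4,1/2\}$. Let $\pi^i(+1)$ move linearly from $1/4$ to $1/4+\beta$ over the bundle, or move in the reverse direction, and remain constant afterwards. Both sequences satisfy (LR), and we let $\Pi$ consist of their first policies. The estimator has the same law under both sequences, while the two targets are at distance $\beta$. For one of them, the error is therefore at least $\beta^2/4$ with probability at least $1/2$.

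Taking the worse of the two environments gives the first inequality. The second follows from $u/B+\epsilon^2B^2/4\gtrsim(\epsilon u)^{2/3}$. ∎

In model (R) we have $u=HK/T$. For $E\ge1/\epsilon$ and $\epsilon\to0$, every bundle size thus has worst-case error of order at least $H^{2/3}(\epsilon K/T)^{2/3}$, while Algorithm 1 attains the optimal order $(\epsilon K/T)^{2/3}$.

These lower bounds range over all agents that satisfy Assumption 1. They do not rule out faster rates for an observer who knows the exact update rule. Like (1), our results concern policy estimation, and not the reward-fitting step that follows it.
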